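# THE BAYES RULE IN BANDIT PROBLEMS WITH COVARIATES

Claude

*Autonomous unpublished manuscript*

Woodroofe and Sarkar showed that, given a suitable covariate, the myopic rule has asymptotically the same regret as the Bayes rule. We determine the Bayes rule itself, for smooth exponential family models with any number of treatments and parameters. At regular parameter values, an explicit index makes exactly the Bayes decision for every patient after an initial segment. In probability, this segment has length logarithmic in the population size, and bounded length under a diversity condition of Sarkar's type. In the one-parameter model, the Bayes rule agrees on all but boundedly many patients with the myopic rule for a tilted prior. For normal responses the tilt is the Jeffreys prior.

*Key words and phrases.* Sequential allocation, contextual bandit, dynamic programming, value of information, index rule, Jeffreys prior.

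## 1. Introduction.

**1.1. Statement of the problem.** Patients arrive one at a time. Each presents a covariate $X$, receives one of finitely many treatments, and produces a response whose law depends on an unknown parameter $\theta$. The *myopic rule* gives the treatment with the largest posterior expected reward. The *Bayes rule* maximizes the expected total reward of all $N$ patients. It does so by adding to each posterior mean a bonus $\rho$, the value to later patients of what the response would reveal.

Sarkar (1991, Remark 2.1) singled out this bonus, noted the difficulty of computing it, and did not pursue it. Our problem is to compute it accurately enough to recover the individual decisions of the Bayes rule.

**1.2. Rationale for studying the rule itself.** The bonus measures the conflict between the present patient and future ones. A comparison of regrets does not say which patients an optimal trial asks to accept an apparently inferior treatment, how many there are, or how much is asked of each.

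These questions need much finer information than the regret provides. After $k$ patients, $\rho$ is of order $1/k$, but it is the difference of two regrets of order $\ln(N/k)$. An error $\epsilon$ in the bonus changes a decision with probability of order $\epsilon$. We therefore need errors that are summable in $k$, uniformly in $N$.

**1.3. Summary of results.** Let $I_a(x)$ be the Fisher information from treatment $a$ at covariate $x$. Let $I$ be its average when every patient gets the best treatment, and let $H$ be the curvature of the loss from acting on a wrong parameter value. For fixed $N$ the bonus is, to first order,

$$\frac12\Big(\frac1k-\frac1N\Big)\operatorname{tr}\{I^{-1}HI^{-1}I_a(x)\}.$$

- Theorem 1 gives a version of this formula with error $O(k^{-2})$, and an expansion to every order.
- Theorem 2 shows that the resulting index eventually makes exactly the Bayes decisions.
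- Theorem 3 shows that, under the diversity condition, a single index that ignores $N$ differs from the Bayes rule on boundedly many patients. The myopic rule differs on an explicit multiple of $\ln N$.
- Theorem 4 expresses the bonus in Sarkar's model as a change of prior.

Section 2 formulates the problem and Section 3 states the theorems. Section 4 constructs and verifies an approximate solution of the dynamic programming equation. The theorems are proved in Section 5.

**1.4. Summary of references.** For independent arms with geometric discounting and no covariate, the Bayes rule is given by the index of Gittins (1979), which Chang and Lai (1987) approximated. That theory does not cover covariate models. For these, Woodroofe (1979) and Sarkar (1991) proved that the ratio of the myopic regret to the optimal regret tends to one, with one unknown treatment and one parameter. Woodroofe (1982) and Clayton (1989) studied optimal rules in special finite-horizon models.

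Later work has mostly concerned the size of the regret. See Goldenshluger and Zeevi (2009), Bastani, Bayati and Khosravi (2021), Raghavan, Slivkins, Vaughan and Wu (2023) and, in high dimensions, Singhvi, Zou and Bhattacharjee (2026).

The closest results on the bonus are those of Hummel and McAfee (2016), for one uncertain arm facing a random competitor, and Cohen and Treetanthiploet (2022), for entropy-regularized bandits. Both fix the discount factor $\alpha$ and let the posterior variance tend to zero. This is the range $k\gg1/(1-\alpha)$, which carries almost none of the discounted reward. Our estimates are uniform in $\alpha$. We know of no earlier theorem that identifies the Bayes decisions in a general covariate model.

Several ideas are borrowed. Correcting a value function by summing its residual along a deterministic path comes from small-noise control [Fleming (1971)]. Pronzato (2000) and Pronzato and Thierry (2003) add design criteria to myopic objectives. Kumar and Becker (1982) bias a likelihood to induce exploration. The posterior expansions are of the classical kind in Johnson (1970).

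## 2. Mathematical formulation.

**2.1. The model.** The treatments form a finite set $\mathscr A$, and $\theta\in\Theta\subset\mathbb R^d$ has prior $\pi_0$. Patients are numbered $0,1,2,\dots$, so that patient $k$ has $k$ predecessors. The covariates $X_k$ are iid with known law $F$ on $\mathscr X\subset\mathbb R^{d'}$, and are independent of $\theta$.

Given $\theta$ and the past, a patient with covariate $x$ who receives treatment $a$ has expected reward $\mu_a(x,\theta)$. The observed response has law

$$\exp\{\theta\cdot t_a(x,y)-\psi_a(x,\theta)\}\,\Lambda_{a,x}(dy).\tag{1}$$

A treatment with known characteristics has $t_a=0$ and $\psi_a=0$. Write $\nabla$ for differentiation in $\theta$, and $I_a=\nabla^2\psi_a$. Let $a(x,\theta)$ maximize $\mu_a(x,\theta)$, and put

$$\nu(\theta)=\int\max_a\mu_a(x,\theta)\,dF(x).$$

Ties are always broken in a fixed order. A bar denotes an average over $\theta$, as in $\bar\mu_a(x,\pi)=\int\mu_a(x,\theta)\,d\pi(\theta)$.

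**2.2. Policies and their regret.** A policy chooses the treatment $\delta_k$ from $X_k$ and the earlier data $\mathscr F_k$. Let $\pi_k$ be the posterior given $\mathscr F_k$.

Only patients $k<N$ count, where $N\ge1$ is independent of everything else and $EN<\infty$. Put

$$w_k=P(N>k),\qquad w_{kj}=w_j/w_k,\qquad \beta_k=w_{k,k+1},\qquad \bar N_k=\sum_{j\ge k}w_{kj}.$$

If $w_k=0$, set $w_{kk}=1$ and $w_{kj}=0$ for $j>k$. A constant $N$ gives a finite horizon, and $w_k=\alpha^k$ gives geometric discounting.

The regret of $\delta$ at $\theta$ is

$$R(\delta,\theta)=\sum_kw_kE_\theta\{\max_a\mu_a(X_k,\theta)-\mu_{\delta_k}(X_k,\theta)\},$$

and $R(\delta)$ is its prior mean.

**2.3. The Bayes rule.** Let $R_k(\pi)$ be the least attainable regret from patient $k$ onward, with weights $w_{kj}$, when the current posterior is $\pi$. Let $\pi^*$ be the posterior after one more response. Define

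$$\rho_k(x,a,\pi)=\beta_k\big\{R_{k+1}(\pi)-E[R_{k+1}(\pi^*)\mid x,a]\big\}.\tag{2}$$

By dynamic programming, $R(\delta)$ is minimized by the *Bayes rule* $\delta^B$, which maximizes

$$\bar\mu_a(X_k,\pi_k)+\rho_k(X_k,a,\pi_k).$$

The myopic rule $\delta^0$ maximizes the first term alone.

## 3. The smooth exponential family model.

**3.1. Assumptions.** "Smooth" means infinitely differentiable on a neighborhood of the set in question. Conditions 1 and 2 are assumed throughout.

**Condition 1.** $\Theta$ is compact and convex with nonempty interior, and $\pi_0$ has a smooth positive density $\xi$ on $\Theta$.

**Condition 2.** $\mathscr X$ is compact, $\mu_a$ and $\psi_a$ are smooth on $\mathscr X\times\Theta$, and (1) is a probability law for $x\in\mathscr X$ and all $\theta$ in a neighborhood of $\Theta$.

**Definition 1.** A parameter value $\theta$ is *regular* if the following hold.

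(a) Whenever the best treatments at $x\in\mathscr X$ are $a_0,\dots,a_m$ with $m\ge1$, the vectors $\nabla_x(\mu_{a_i}-\mu_{a_0})(x,\theta)$, $1\le i\le m$, are linearly independent, and $F$ has a smooth Lebesgue density $f$ near $x$.

(b) The matrix $I(\theta)=\int I_{a(x,\theta)}(x,\theta)\,dF(x)$ is positive definite.

The regular values form an open set. The next condition is assumed only where stated.

**Condition 3.** Every $\theta\in\Theta$ is regular. Moreover, for every probability $\pi$ on $\Theta$ and every $\theta\in\Theta$, the matrix

$$\sum_a\int 1\{\bar\mu_a(x,\pi)>\max_{b\ne a}\bar\mu_b(x,\pi)\}\,I_a(x,\theta)\,dF(x)$$

is positive definite.

**Remark 3.1.** Part (a) of Definition 1 extends Sarkar's Condition 4b. In Sarkar's model the second half of Condition 3 is Condition 5b. Unlike Sarkar, we require a bounded covariate and infinite differentiability.

**3.2. Examples.** Suppose that $F$ has a smooth, compactly supported density on $\mathbb R^{d'}$.

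Take two treatments, each with its own linear regression on $x$ and normal errors of known variance. Then $\theta$ is regular whenever each treatment is strictly better with positive probability.

For any number of treatments, let $x=(v,z)$. Let treatment $a$ have its own linear or logistic regression on $v$, and subtract a known patient-specific cost $z_a$ from the reward. Then (a) holds at every $\theta$, because of the derivatives in $z$. Condition 3 holds if each treatment has, with positive probability, so large a cost advantage that it is best for all $\theta$.

**3.3. Results.** For regular $\theta$, let $\Sigma_{ab}$ be the set of $x$ at which $a$ and $b$ are both best. Let $m_{ab}$ be surface measure on $\Sigma_{ab}$, weighted by $f/|\nabla_x(\mu_a-\mu_b)|$. Define

$$H(\theta)=\sum_{a<b}\int\nabla(\mu_a-\mu_b)\nabla(\mu_a-\mu_b)^{\mathsf T}\,dm_{ab},\qquad c(\theta)=\tfrac12\operatorname{tr}(HI^{-1}),$$

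$$\gamma_a(x,\theta)=\tfrac12\operatorname{tr}\{I^{-1}HI^{-1}I_a(x,\theta)\},\qquad A(\theta)=\sum_{a<b}\int|\gamma_a-\gamma_b|\,dm_{ab}.$$

Let $-kL_k$ be the log-likelihood of the first $k$ responses. Let $\hat\theta_k$ minimize $L_k$ on $\Theta$, and put $J_k=k\nabla^2L_k(\hat\theta_k)$. With $I$ and $H$ evaluated at $\hat\theta_k$, put

$$\Gamma_k=\frac12\sum_{j>k}w_{kj}\,\{J_k+(j-k)I\}^{-1}H\{J_k+(j-k)I\}^{-1}.\tag{3}$$

Set $\Gamma_k=0$ if $k=0$ or $\hat\theta_k$ is not regular. The *index rule* maximizes

$$\bar\mu_a(X_k,\pi_k)+\operatorname{tr}\{\Gamma_kI_a(X_k,\hat\theta_k)\}.\tag{4}$$

Fix a compact set $\Theta'$ of regular points in the interior of $\Theta$. The positive constants $C,\kappa,k_0$, and those implied by $O(\cdot)$, may depend on the model, the prior and $\Theta'$. **They never depend on the law of $N$.** For a matrix, $\succeq\lambda$ means that all eigenvalues are at least $\lambda$.

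**Theorem 1.** *Fix $\lambda'>0$. If $k\ge k_0$, $\hat\theta_k\in\Theta'$ and $\nabla^2L_k\succeq\lambda'$ on $\Theta$, then for all $x$ and $a$,*

$$\big|\rho_k(x,a,\pi_k)-\operatorname{tr}\{\Gamma_kI_a(x,\hat\theta_k)\}\big|\le Ck^{-2}+C\bar N_ke^{-\kappa k}.\tag{5}$$

*Under Condition 3 the last term can be omitted. For any fixed $M$, the term $k^{-2}$ can be replaced by $k^{-M}$ if a correction, constructed in Section 4, is added to the trace. The correction depends on the data only through $\hat\theta_k$ and finitely many derivatives of $L_k$ there.*

Call a rule *discordant* at patient $k<N$ if it and the Bayes rule, given the same data and covariate, choose different treatments.

**Theorem 2.** *Let $\tau$ be the last patient at whom the index rule is discordant, with $\tau=0$ if there is none.*

(i) *If the patients are treated by the Bayes rule, then for all $n\ge1$,*

$$P(\tau\ge n,\ \theta\in\Theta')\le C(1+\ln EN)/n.$$

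*Under Condition 3 the bound is $C/n$.*

(ii) *If the first $n\ge C(1+\ln EN)$ patients are assigned uniformly at random and the rest by the index rule, then $P(\tau\ge n,\ \theta\in\Theta')\le C/n$.*

The *horizon-free rule* maximizes $\bar\mu_a(X_k,\pi_k)+\gamma_a(X_k,\hat\theta_k)/k$ for $k\geq1$, and is myopic at $k=0$. Let $\Delta(\delta)$ be the number of patients at whom $\delta$ is discordant. In the next two theorems, the patients may be treated either by the Bayes rule or by the rule being compared with it.

**Theorem 3.** *Under Condition 3, the horizon-free rule satisfies $E[\Delta;\theta\in\Theta']\le C$. The myopic rule satisfies*

$$E[\Delta(\delta^0);\theta\in\Theta']=(E\ln N)\int_{\Theta'}A\,d\pi_0+O(1).$$

Now take Sarkar's setting. Let $d=d'=1$ and $\mathscr A=\{0,1\}$, with $\mu_0=\psi_0=0$. Write $\mu,\psi$ for $\mu_1,\psi_1$, and use subscripts for partial derivatives. Suppose that $\mathscr X$ is an interval and that $\mu(\cdot,\theta)$ has a single zero $x(\theta)$, lying in its interior, at which $\mu_x>0$. Define $h>0$, up to a constant factor, by

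$$(\ln h)'(\theta)=\frac{f\,\mu_\theta\,\psi_{\theta\theta}}{2\,\mu_x\,I(\theta)}\bigg|_{x=x(\theta)}.\tag{6}$$

**Theorem 4.** *In this setting, under Condition 3, the myopic rule for the prior proportional to $h\xi$ satisfies $E[\Delta;\theta\in\Theta']\le C$. Here the Bayes rule and the expectation refer to the original prior $\xi$.*

*If $\psi_{\theta\theta}$ is free of $\theta$, then $h=\sqrt{I(\theta)}$. If it is free of $x$, then $h=\sqrt{1-F(x(\theta))}$.*

**3.4. Comments.**

1. Theorem 2(ii) describes a policy that needs no dynamic programming. After a randomized phase of logarithmic length, with high probability, every one of its decisions is the exact Bayes decision.

2. Theorem 3 counts the patients who are asked to forgo their myopic treatment. There are about $A\ln N$ of them. By Theorem 1, patient $k$ gives up only $O(1/k)$, which is the order of the posterior variance.

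3. The quantity $\gamma_a$ is the rate at which the design criterion $\frac12\operatorname{tr}(HI^{-1})$ falls when $I$ moves in the direction $I_a$. One observation thus lowers the current regret per patient by about $\gamma_a/k^2$. The knowledge-gradient rule of Ryzhov, Powell and Frazier (2012) multiplies such a gain by $N-k$. The Bayes multiplier is $k(N-k)/N$.

4. Under Condition 3 the proof also gives

$$R(\delta^B)=\bar c(\pi_0)E\ln N+O(1),\qquad R(\delta^0)=\bar c(\pi_0)E\ln N+O(1).\tag{7}$$

For the models considered here, this contains both of Sarkar's theorems.

**3.5. Numerical illustration.** In the Bernoulli example of Woodroofe (1982) and Sarkar, the standard treatment succeeds with probability $X$, uniform on $(0,1)$, and the new one with probability $p$. Here $h=\sqrt p$, so the tilt credits the new treatment with half a success.

This special case allows an independent check, because $\rho$ is free of $x$. If $U_\alpha$ is the optimal discounted gain over the standard treatment, dynamic programming gives

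$$(1-\alpha)U_\alpha=\int_0^1(\bar p+\rho-x)^+dx.$$

The left side tends to $Ep^2/2$ as $\alpha\to1$. The Bayes threshold for $X$ therefore tends to $(Ep^2)^{1/2}$, for any prior. Table 1 compares the thresholds for beta posteriors, ignoring the truncation that Condition 1 would require.

**Table 1.** *Thresholds below which the new treatment is given.*

| Posterior | Myopic | Tilted myopic | Bayes, $\alpha\to1$ |
|---|---|---|---|
| Beta(5, 5) | 0.50000 | 0.52381 | 0.52223 |
| Beta(2, 8) | 0.20000 | 0.23810 | 0.23355 |
| Beta(50, 50) | 0.50000 | 0.50249 | 0.50247 |
| Beta(20, 80) | 0.20000 | 0.20398 | 0.20392 |

## 4. Preliminary lemmas and propositions.

Propositions 1, 2 and 4 are proved in the Appendix.

**4.1. Ties.** Let $u=(u_a)$ be smooth functions on a fixed neighborhood of $\mathscr X$. Let $a(x;\theta,u)$ maximize $\mu_a(x,\theta)+u_a(x)$. The *lead* is the excess of the largest of these values over the second largest.

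**Proposition 1.** *The following hold uniformly for $\theta$ in a compact set of regular points and for $\|u\|_{C^2}$ sufficiently small.*

(i) *$F\{\text{lead}\le\epsilon\}\le C\epsilon$ for all $\epsilon\ge0$.*

(ii) *If $u$ and $\varphi$ are smooth in $x$ and a Euclidean parameter $z$, then $\int\varphi\,1\{a(x;\theta,u)=a\}\,dF$ is smooth in $(\theta,z)$. Each derivative is bounded in terms of bounds on finitely many derivatives of $u$ and $\varphi$.*

(iii) *If $v=(v_a)$ and $\varphi$ are bounded in $C^1$ and $a\ne b$, then as $\epsilon\downarrow0$,*

$$\int\varphi\,1\{a(x;\theta,u)=a,\ a(x;\theta,u+\epsilon v)=b\}\,dF=\epsilon\int\varphi\,(v_b-v_a)^+dm_{ab}+O(\epsilon^2+\epsilon\|u\|_{C^2}).$$

In particular, $\nu$ and $I$ are smooth at regular points. Ties are $F$-null, which gives the first identity below. Differentiating it by means of (iii) gives the second:

$$\nabla\nu=\int(\nabla\mu_a)\big|_{a=a(x,\theta)}dF,\qquad \nabla^2\nu=\int(\nabla^2\mu_a)\big|_{a=a(x,\theta)}dF+H.\tag{8}$$

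Hence $H$ is smooth too.

**4.2. States and posterior concentration.** Put $K_l=\sup_{a,x,\theta}\|\nabla^l\psi_a\|$. A *state at time $k$* is any smooth convex $L$ on $\Theta$ with $\|\nabla^lL\|\le K_l$ for all $l\ge2$. Its posterior is $\pi\propto\xi e^{-kL}$, and $\hat\theta$ denotes a minimizer of $L$.

One more response leads to the state

$$L^*(\theta)=\{kL(\theta)+\psi_a(x,\theta)-\theta\cdot t_a(x,Y)\}/(k+1).$$

We also allow a *null observation*, with $t=0$ and $\psi=0$. It advances the time and leaves $\pi$ unchanged. A state is *$\lambda$-informative* if $\nabla^2L\succeq\lambda$ on $\Theta$.

**Proposition 2.** *In a $\lambda$-informative state, $\pi(|\theta-\hat\theta|>z)\le Ce^{-\kappa kz^2}$ for all $z>0$. If also $\operatorname{dist}(\hat\theta,\partial\Theta)\ge k^{-1/4}$, the density of $\pi$ is at most $Ck^{d/2}e^{-\lambda k|\theta-\hat\theta|^2/2}$.*

Consequently, in such states, $\|\bar\mu_a(\cdot,\pi)-\mu_a(\cdot,\hat\theta)\|_{C^2}=O(k^{-1/2})$. Conditioning on the data shows that, under every policy,

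$$P(L_k\text{ is }\lambda\text{-informative},\ |\hat\theta_k-\theta|>k^{-1/4})\le Ce^{-\kappa\sqrt k}.\tag{9}$$

**4.3. Growth of information.** A *reference design* consists of sets $S_k\subset\mathscr X$ and treatment maps $a_k^\circ$, chosen before $X_k$ is seen and possibly at random, such that

$$E\big[1\{X_k\in S_k\}I_{a_k^\circ(X_k)}(X_k,\vartheta)\mid\mathscr F_k\big]\succeq2\lambda\quad\text{for all }\vartheta\in\Theta.\tag{10}$$

For a policy started at time $n$, count its deviations from the design by

$$\iota_k=1\{X_k\in S_k,\ \delta_k\ne a_k^\circ(X_k)\},\qquad D_k=\sum_{n\le i<k}\iota_i.$$

**Proposition 3.** *Suppose that the state at time $n$ is $2\lambda$-informative, or that $k\ge4n$. Outside an event $\mathscr E_k$ of probability at most $Ce^{-\kappa k}$, the state at time $k$ is $\lambda$-informative whenever $D_k\le\lambda k/(4K_2)$.*

**Proof.** The matrices inside the expectation in (10) are bounded and uniformly Lipschitz in $\vartheta$. Apply Azuma's inequality on a fixed finite net of parameter values and unit vectors. Outside an event of the stated probability, the sum of these matrices over $n\le i<k$ is $\succeq2\lambda(k-n)-\lambda k/4$ throughout $\Theta$. Each deviation removes at most $K_2$. Hence

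$$k\nabla^2L_k\succeq n\nabla^2L_n+2\lambda(k-n)-\lambda k/2\succeq\lambda k.\qquad\square$$

We work in two settings at once.

*Global setting.* Condition 3 holds and $\Theta_*=\Theta$. Let $a_k^\circ$ be the myopic treatment, and let $S_k$ be the set where its posterior mean exceeds all others by more than $4\eta$.

By Fatou's lemma, the quadratic form on the left of (10) is jointly lower semicontinuous in $\pi_k$, $\vartheta$, the unit vector and $\eta$. It is positive when $\eta=0$. The probabilities on $\Theta$ form a weakly compact set. So (10) holds for some $\eta,\lambda>0$, whatever $\pi_k$ may be.

*Local setting.* Fix a regular interior point $\theta_0$. Let $a_k^\circ(x)=a(x,\theta_0)$, and let $S_k=S$ be the set where its lead at $\theta_0$ exceeds $4\eta$.

The null space of $I_a(x,\vartheta)$ consists of the directions in which $t_a$ is almost surely constant, so it is free of $\vartheta$. The same argument therefore gives (10) for some $\eta,\lambda>0$.

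Write $B(r)$ for the closed ball of radius $r$ about $\theta_0$. Choose $r$ so that $\Theta_*=B(5r)$ consists of regular interior points, and so that $a(x,\theta_0)$ leads by at least $3\eta$ for all $x\in S$ and $\theta\in\Theta_*$. In this setting put $c=0$ outside $\Theta_*$.

In both settings $I\succeq2\lambda$ on $\Theta_*$, and $\lambda$ may be decreased at will. From now on, "informative" means $\lambda$-informative.

**4.4. Expansions.** Summarize a state by $s=(\hat\theta,s_2,s_3,\dots)$, where $s_l=\nabla^lL(\hat\theta)$. Write $s^*$ for the summary of $L^*$. Let

$$\mathscr D=\{(\theta,s_2,s_3,\dots):\theta\in\Theta_*,\ s_2\succeq\lambda/4,\ \|s_l\|\le K_l\}.$$

Let $\chi$ be a Lipschitz function of $(\theta,s_2)$ with values in $[0,1]$ that vanishes outside $\mathscr D$. We require $\chi=1$ when $s_2\succeq\lambda/2$ and, in the local setting, $\theta\in B(4r)$.

Call a state *interior* if it is informative, $\operatorname{dist}(\hat\theta,\partial\Theta)\ge k^{-1/4}$ and, in the local setting, $\hat\theta\in B(3r)$.

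**Definition 2.** A *symbol of order $m$* is a sequence $(q_k)_{k\ge k_0}$ of smooth functions on $\mathscr D$, depending on a fixed finite number of coordinates and possibly on $x$. We require that $k^mq_k$ and each of its derivatives be bounded uniformly in $k$ and the law of $N$.

Fix $M\ge3$. We write $\mathscr O_m$ for any quantity that equals a symbol of order $m$ plus $O(k^{-M})$, uniformly over interior states.

No smoothness in $k$ is required. This is what permits an arbitrary law for $N$.

**Proposition 4.**

(a) *Let $\varphi$ be bounded on $\Theta$ and smooth on $\Theta_*$, possibly depending smoothly on $x$. There is a smooth vector $\zeta(s)$, free of $\varphi$, such that*

$$\bar\varphi(\pi)=\varphi(\hat\theta)+k^{-1}\big\{\tfrac12\operatorname{tr}(s_2^{-1}\nabla^2\varphi(\hat\theta))+\zeta(s)\cdot\nabla\varphi(\hat\theta)\big\}+\mathscr O_2.$$

(b) *Let $V$ be a symbol of order $m\ge0$, free of $x$, and write $\partial_l=\partial/\partial s_l$. For every treatment, and for the null observation,*

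$$E[(\chi V_{k+1})(s^*)\mid x,a]=V_{k+1}(s)+\frac1{k+1}\sum_{l\ge2}\partial_lV_{k+1}(s)\cdot\{\nabla^l\psi_a(x,\hat\theta)-s_l\}+\mathscr O_{m+2}.$$

(c) *For such $V$ and in every state, $E[\,|(\chi V_{k+1})(s^*)-(\chi V_{k+1})(s)|\mid x,a]\le C/k$.*

We also need to pass expansions through a maximum. If $u_a=\mathscr O_1$ and $v_a=\mathscr O_m$ with $m\ge1$, then, with $\mu_a=\mu_a(x,\hat\theta)$,

$$\int\max_a(\mu_a+u_a+v_a)\,dF=\int\max_a(\mu_a+u_a)\,dF+\int v_{a(x,\hat\theta)}\,dF+\mathscr O_{m+1}.\tag{11}$$

To prove this, discard the $O(k^{-M})$ remainders, as we may because a maximum is Lipschitz. The difference of the two integrated maxima is then $k^{-m}\int_0^1\Phi_{k,z}(s,1/k)\,dz$, where

$$\Phi_{k,z}(s,\epsilon)=\sum_a\int k^mv_a\,1\{a(x;\hat\theta,\epsilon k(u+zv))=a\}\,dF.$$

By Proposition 1(ii), $\Phi_{k,z}$ has uniformly bounded derivatives for small $\epsilon$. Replacing $\epsilon=1/k$ by $0$ therefore changes it by a symbol of order 1. This proves (11).

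**4.5. An approximate solution of the dynamic programming equation.** Put $\Psi_l(\theta)=\int(\nabla^l\psi_a)|_{a=a(x,\theta)}\,dF$, so that $\Psi_2=I$. For $j\ge k$ define

$$T_{kj}s=\Big(\theta,\ \Big\{\frac{ks_l+(j-k)\Psi_l(\theta)}{j}\Big\}_{l\ge2}\Big).$$

This is the path the state would follow without noise. The maps $T_{kj}$ preserve $\mathscr D$ and have uniformly bounded derivatives. They satisfy $T_{kj}=T_{k+1,j}\circ T_{k,k+1}$ for $j>k$.

Our first approximation is

$$W_k^0(s)=\frac12\sum_{j\ge k}w_{kj}\operatorname{tr}\Big(H\big[\{ks_2+(j-k)I\}^{-1}-(jI)^{-1}\big]\Big).\tag{12}$$

The $j$th term and its derivatives are $O(k/j^2)$, so $W^0$ is a symbol of order 0. The subtracted terms remove the logarithmic growth of the regret. They do not affect the choice of policy, because $\bar c(\pi_k)$ is a martingale under every policy.

For a symbol $W$ of order 0, define the approximate indices and the residual by

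$$Q_k(x,a)=\bar\mu_a(x,\pi)+\beta_k\big\{(\chi W_{k+1})(s)-E[(\chi W_{k+1})(s^*)\mid x,a]\big\},$$

$$e_k[W]=\bar\nu(\pi)-\frac{\bar c(\pi)}k-\int\max_aQ_k(x,a)\,dF+\beta_k(\chi W_{k+1})(s)-(\chi W_k)(s).$$

**Proposition 5.** *There is a symbol $W$, with $W-W^0$ of order 1, such that for $k\ge k_0$:*

(i) *$|e_k|\le Ck^{-M}$ in interior states;*

(ii) *$|Q_k(x,a)-\bar\mu_a(x,\pi)|\le C/k$ and $-C/k\le e_k\le C$ in all states;*

(iii) *in the global setting, $|e_k|\le C/k$ in informative states.*

**Proof.** Write $T=T_{k,k+1}$. Integrate Proposition 4(b) against $F$, with $a=a(x,\hat\theta)$. The $l$th component of $Ts-s$ is $(\Psi_l-s_l)/(k+1)$. So, for $V$ of order $m$, Taylor's theorem gives

$$\int E[(\chi V_{k+1})(s^*)\mid x,a(x,\hat\theta)]\,dF=V_{k+1}(Ts)+\mathscr O_{m+2}.\tag{13}$$

By Proposition 4(a) and (8),

$$\bar\nu(\pi)-\int\bar\mu_{a(x,\hat\theta)}(x,\pi)\,dF=\frac1{2k}\operatorname{tr}(Hs_2^{-1})+\mathscr O_2,$$

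since the terms in $\zeta$ cancel. Apply (11) with $u=0$ and $v_a=Q_k(x,a)-\mu_a(x,\hat\theta)$, and use (13). This gives

$$e_k[W^0]=\frac1{2k}\operatorname{tr}\{H(s_2^{-1}-I^{-1})\}+\beta_kW^0_{k+1}(Ts)-W_k^0(s)+\mathscr O_2.$$

The explicit terms cancel by (12). Thus $e_k[W^0]=\mathscr O_2$.

Suppose inductively that $e_k[W]=q_k+O(k^{-M})$, where $q$ has order $m+1$ and $m\ge1$. Put

$$V_k=\sum_{j\ge k}w_{kj}\,q_j\circ T_{kj}.$$

Then $V$ has order $m$, and $V_k-\beta_kV_{k+1}\circ T=q_k$. Adding $V$ to $W$ changes $Q_k$ by $\mathscr O_{m+1}$. By (11) and (13),

$$e_k[W+V]=e_k[W]+\beta_kV_{k+1}(Ts)-V_k(s)+\mathscr O_{m+2}=\mathscr O_{m+2}.$$

Finitely many such steps prove (i).

The bound on $Q_k$ is Proposition 4(c). By construction, $W_k-\beta_kW_{k+1}\circ T=O(1/k)$ on $\mathscr D$. Also $W_{k+1}\circ T-W_{k+1}=O(1/k)$ there. Hence, in every state,

$$e_k=\Big[\bar\nu(\pi)-\int\max_a\bar\mu_a(x,\pi)\,dF\Big]+O(1/k).$$

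The bracket is nonnegative and bounded, which proves (ii).

For (iii), the bracket is at most the posterior expected loss from using $a(x,\hat\theta)$. At $(x,\theta)$ this loss is $O(|\theta-\hat\theta|)$, and it vanishes unless the lead at $\hat\theta$ is $O(|\theta-\hat\theta|)$. By Propositions 1(i) and 2, the bracket is at most $C\int|\theta-\hat\theta|^2d\pi\le C/k$. □

**4.6. Comparison with the exact solution.** Put

$$Z_n(\pi)=R_n(\pi)-\bar c(\pi)\sum_{k\ge n}w_{nk}/k,$$

$$\Omega_n(\theta)=\begin{cases}\bar N_n1\{\theta\notin B(2r)\}&\text{in the local setting},\\[2pt] \sum_{k\ge n}k^{-1}1\{\operatorname{dist}(\theta,\partial\Theta)<2k^{-1/4}\}&\text{in the global setting}.\end{cases}$$

A boundary strip of a convex body has volume at most a constant times its width. So in the global setting

$$\int_\Theta\Omega_n\,d\theta\le C\sum_kk^{-5/4}\le C.\tag{14}$$

**Proposition 6.**

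(i) *In every $2\lambda$-informative state at a time $n\ge k_0$,*

$$|Z_n(\pi)-(\chi W_n)(s)|\le C\{n^{1-M}+\bar\Omega_n(\pi)\}.$$

(ii) *In the global setting, the Bayes rule started from $\pi_0$ has $\sum_kw_kE\iota_k\le C$, and (7) holds.*

**Proof.** (i) Start any policy $\delta$ from the given state. Let $Z_n^\delta$ be its regret, centered in the same way as $Z_n$. Put

$$g_k=\max_aQ_k(X_k,a)-Q_k(X_k,\delta_k)\ge0.$$

The functions $\chi W_k$ are uniformly bounded and $w_{nk}\to0$. So the definition of $e_k$ telescopes to

$$Z_n^\delta-(\chi W_n)(s)=\sum_{k\ge n}w_{nk}E(e_k+g_k).\tag{15}$$

Write $\omega=n^{1-M}+\bar\Omega_n(\pi)$. Let $\epsilon=\pi(\Theta\setminus B(2r))$ in the local setting and $\epsilon=0$ in the global one. In both cases $\epsilon\bar N_n\le\omega$. We bound three contributions to (15).

*Deviations.* In the global setting, the posterior mean of the reference treatment leads by $4\eta$ on $S_k$. In the local setting it leads by at least $3\eta-C\pi_k(\Theta\setminus B(2r))$. Use Proposition 5(ii) and the martingale property of $\pi_k$. For large $k_0$,

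$$Eg_k\ge2\eta E\iota_k-C\epsilon.\tag{16}$$

*Informative states.* Interior states contribute $O(n^{1-M})$ to $\sum w_{nk}E|e_k|$. Suppose a state is informative but not interior, and the event in (9) does not occur.

In the local setting this forces $\theta\notin B(2r)$, and we use $|e_k|\le C$. In the global setting it forces $\operatorname{dist}(\theta,\partial\Theta)<2k^{-1/4}$, and we use $|e_k|\le C/k$. So informative states contribute at most $C\omega$ in all.

*Other states.* By Proposition 3 and Markov's inequality, their probability is

$$p_k\le Ce^{-\kappa k}+CED_k/k.\tag{17}$$

Since $e_k\ge-C/k$ and the weights are nonincreasing, their contribution is at least

$$-C\sum_{k\ge n}w_{nk}p_k/k\ \ge\ -Ce^{-\kappa n}-\frac Cn\sum_{k\ge n}w_{nk}E\iota_k.$$

For large $k_0$, the last term is absorbed by (16). Thus every policy satisfies

$$Z_n^\delta-(\chi W_n)(s)\ge\eta\sum_{k\ge n}w_{nk}E\iota_k-C\omega.\tag{18}$$

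For the upper bound, take the policy that maximizes $Q_k$. It has $g_k=0$, so $E\iota_k\le C\epsilon$ by (16). Then $p_k\le Ce^{-\kappa k}+C\epsilon$ by (17). Since $e_k\le C$, (15) gives $Z_n^\delta-(\chi W_n)(s)\le C\omega$. This proves (i).

(ii) Take $n=k_0$ and an arbitrary state. Proposition 3 applies for $k\ge4k_0$, and the earlier residuals sum to $O(1)$. Both bounds above therefore hold with $\omega$ replaced by $1+\bar\Omega_{k_0}(\pi_{k_0})$. This quantity has bounded expectation by (14).

The Bayes rule attains $Z_n$. Comparing (18) with the upper bound gives $\sum w_kE\iota_k\le C$. Since $\sum_{k\ge1}w_k/k=E\ln N+O(1)$, we also obtain the first half of (7).

The myopic rule has $\iota_k=0$. Its $g_k$ is $O(1/k)$, and vanishes unless the lead in posterior mean is $O(1/k)$. By Propositions 1(i) and 3, $Eg_k=O(k^{-2})$. Now (15) gives the second half of (7). □

## 5. Proof of the theorems.

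**5.1. Proof of Theorem 1.** Under Condition 3, use the global setting. Otherwise cover $\Theta'$ by finitely many balls $B(r)$, and use the local setting for one that contains $\hat\theta_k$.

Take $\lambda\le\lambda'/4$. For large $k$ the present state is then interior, and all its successors are $2\lambda$-informative. This includes the successor $s^\circ$ under the null observation.

A linear function of $\pi$ cancels from (2), so we may replace $R_{k+1}$ there by $Z_{k+1}$. Apply Proposition 6(i) to each successor, and use $E\bar\Omega_{k+1}(\pi^*)=\bar\Omega_{k+1}(\pi)$. We obtain

$$\rho_k=\beta_k\big\{(\chi W_{k+1})(s^\circ)-E[(\chi W_{k+1})(s^*)\mid x,a]\big\}+O\big(k^{1-M}+\beta_k\bar\Omega_{k+1}(\pi_k)\big).\tag{19}$$

In the local setting, Proposition 2 and $\beta_k\bar N_{k+1}\le\bar N_k$ bound the last term by $C\bar N_ke^{-\kappa k}$. In the global setting, the support of $\Omega_{k+1}$ is at a fixed distance from $\Theta'$ for large $k$. The density bound in Proposition 2 and (14) then give $Ce^{-\kappa k}$.

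By Proposition 4(b), the main term of (19) is

$$-\frac{\beta_k}{k+1}\sum_l\partial_lW_{k+1}(s)\cdot\nabla^l\psi_a(x,\hat\theta_k)+\mathscr O_2.$$

This is a symbol up to $O(k^{-M})$. Since $M$ is arbitrary, we have the expansion to every order.

Replacing $W$ by $W^0$ changes the expression by $\mathscr O_2$. Differentiating (12) turns its leading term into

$$\frac12\sum_{j>k}w_{kj}\operatorname{tr}(P_j^{-1}HP_j^{-1}I_a),\qquad P_j=(k+1)s_2+(j-k-1)I.$$

Here $P_j\succeq\lambda j$, and $P_j$ differs from $J_k+(j-k)I$ by the bounded matrix $s_2-I$. Making this replacement costs $O(j^{-3})$ in the $j$th term. Summing proves (5). □

**5.2. Proof of Theorem 2.** We may assume that $n$ is large. Let $G_k$ be the event that the state at time $k$ is informative and $|\hat\theta_k-\theta|\le k^{-1/4}$.

On $G_k\cap\{\theta\in\Theta'\}$, Theorem 1 applies with a slightly larger compact set. The index rule can then be discordant only if the lead in (4) is at most twice the bound (5). The covariate $X_k$ is independent of $(\mathscr F_k,\theta)$. So, by Proposition 1(i), the conditional probability that the two rules differ is $O(k^{-2}+\bar N_ke^{-\kappa k})$.

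Multiply by $w_k$, use $w_k\bar N_k\le EN$, and sum over $k\ge n$. Together with (9), this gives

$$P(\tau\ge n,\theta\in\Theta')\le\frac Cn+Ce^{-\kappa n}EN+P(\theta\in\Theta',\ L_k\text{ is not informative for some }n\le k<N).\tag{20}$$

The middle term is absent under Condition 3. In general it is $O(1/n)$ when $n\ge(2/\kappa)\ln EN$. For smaller $n$, the general bound in (i) is trivial.

(i) Count deviations from time 0. By Proposition 3 and Markov's inequality, the last term of (20) is at most

$$Ce^{-\kappa n}+CE[D_N;\theta\in\Theta']/n.$$

Under Condition 3, $ED_N=\sum w_kE\iota_k\le C$ by Proposition 6(ii).

Otherwise, by a finite covering, we may take $\Theta'\subset B(r)$ in a local setting. Each deviation then costs at least $3\eta$. Lemma T2.1 below gives $E[D_N;\theta\in\Theta']\le C(1+\ln EN)$.

(ii) Again take $\Theta'\subset B(r)$. For $k<n$, let the reference design be the random assignment itself, with $S_k=\mathscr X$. For $k\ge n$, use the local design. Then (10) holds with $\lambda/|\mathscr A|$ in place of $\lambda$, and we use this value throughout. Note that $D_n=0$.

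Discard the events $\mathscr E_k$ and those in (9), for $k\ge n$. Their total probability is $O(1/n)$. On what remains, $D_k=0$ implies that the state is informative, and hence that $G_k$ occurs.

When $\theta\in\Theta'$, the indices (4) are then within $O(k^{-1/4})$ of $\mu_a(X_k,\theta)$. This forces $\iota_k=0$. By induction, every state from time $n$ onward is informative, and (20) completes the proof. □

**Lemma T2.1.** *In the local setting, $\int_{B(r)}R(\delta^B,\theta)\,d\pi_0\le C(1+\ln EN)$.*

**Proof.** The problem with the prior restricted to $\Theta_*$ satisfies Conditions 1–3. By (7), it has a policy $\delta'$ with

$$\int_{\Theta_*}R(\delta',\theta)\,d\pi_0\le C(1+\ln EN).$$

We construct a competitor to $\delta^B$. Give the first $m$ patients the treatment $a(x,\theta_0)$. By Propositions 2 and 3, $P(|\hat\theta_m-\theta|>r)\le Ce^{-\kappa m}$. Choose $m\le C(1+\ln EN)$ so that this is at most $1/EN$.

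Then discard the data and treat patient $m$ as patient 0. Follow $\delta'$ if $\hat\theta_m\in B(2r)$, and $\delta^B$ otherwise. Delaying a policy cannot increase its regret at any $\theta$, since the weights are nonincreasing and the losses are nonnegative.

When $|\hat\theta_m-\theta|\le r$, the first choice implies $\theta\in\Theta_*$ and the second implies $\theta\notin B(r)$. The complementary event contributes $O(1)$ to the regret. By the optimality of $\delta^B$,

$$R(\delta^B)\le Cm+C+\int_{\Theta_*}R(\delta',\theta)\,d\pi_0+\int_{\Theta\setminus B(r)}R(\delta^B,\theta)\,d\pi_0.$$

Subtract the last integral from both sides. □

**5.3. Proof of Theorem 3.** Put $y_k=\|J_k/k-I(\hat\theta_k)\|$. In an informative state,

$$\{J_k+(j-k)I\}^{-1}=(jI)^{-1}+O(ky_k/j^2).$$

Substituting in (3) gives

$$\Big\|\Gamma_k-\frac1{2k}I^{-1}HI^{-1}\Big\|\le C\Big\{\frac1{k^2}+\frac{y_k}k+\sum_{j>k}\frac{1-w_{kj}}{j^2}\Big\}.\tag{21}$$

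Consider the event $G_k\cap\{\theta\in\Theta'\}$, for large $k$. By Theorem 1 and Proposition 1(i), the right side of (21) also bounds the conditional probability that the horizon-free and Bayes rules differ.

Multiply by $w_k$ and sum. Lemma T3.1 below controls the term in $y_k$ and the events $G_k^c$. For the last term,

$$\sum_k\sum_{j>k}\frac{w_k-w_j}{j^2}=E\sum_{k<N\le j}j^{-2}=E\Big[N\sum_{j\ge N}j^{-2}\Big]\le2.$$

This proves the first assertion, for data generated by any rule in Lemma T3.1.

For the second, apply Proposition 1(iii) at the true $\theta$, with

$$u=\bar\mu(\cdot,\pi_k)-\mu(\cdot,\theta),\qquad v=\gamma(\cdot,\hat\theta_k),\qquad\epsilon=1/k.$$

On $G_k$ we have $\|u\|_{C^2}=O(k^{-1/4})$ and $v=\gamma(\cdot,\theta)+O(k^{-1/4})$. So the myopic and horizon-free rules differ with conditional probability $A(\theta)/k+O(k^{-5/4})$. Sum with weights $w_k$, and use Lemma T3.1 and the first assertion. □

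**Lemma T3.1.** *Assume Condition 3. Let the patients be treated by the Bayes rule, the horizon-free rule, or the myopic rule for any fixed prior satisfying Condition 1. Then*

$$\sum_{k\ge1}w_kP(G_k^c)\le C,\qquad\sum_{k\ge1}\frac{w_k}kE[y_k;G_k,\theta\in\Theta']\le C.$$

**Proof.** Each rule has a reference design for which $ED_N\le C$. For the Bayes rule this is Proposition 6(ii). The horizon-free rule has bonus $O(1/k)$, so $\iota_k=0$ for large $k$. A myopic rule never deviates from the global design built from its own posterior.

At most $CD_N$ indices $k<N$ have $D_k>\lambda k/(4K_2)$. The first bound therefore follows from Proposition 3 and (9).

On $G_k$,

$$y_k\le Ck^{-1/4}+\Big\|\frac1k\sum_{i<k}I_{a(X_i,\theta)}(X_i,\theta)-I(\theta)\Big\|+\frac Ck\sum_{i<k}1\{\delta_i\ne a(X_i,\theta)\}.$$

The middle term has mean $O(k^{-1/2})$, since its summands are iid given $\theta$.

On $G_i\cap\{\theta\in\Theta'\}$, for large $i$, each of the rules maximizes $\mu_a(X_i,\theta)+O(i^{-1/4})$. For the Bayes rule this uses Theorem 1. Hence, by Proposition 1(i),

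$$P(\delta_i\ne a(X_i,\theta),\ \theta\in\Theta')\le Ci^{-1/4}+P(G_i^c),\qquad i\ge1.$$

The second sum in the lemma is thus at most

$$C\sum_kk^{-5/4}+C\sum_iP(G_i^c)\sum_{k>i}w_kk^{-2}.$$

This is bounded by the first assertion, because $\sum_{k>i}w_kk^{-2}\le w_i$. □

**5.4. Proof of Theorem 4.** The function $h$ is smooth and positive. The tilted posterior is $\tilde\pi_k\propto h\pi_k$. Apply Proposition 4(a) to $h\mu$, $h$ and $\mu$. On $G_k\cap\{\theta\in\Theta'\}$, for large $k$,

$$\bar\mu(x,\tilde\pi_k)=\bar\mu(x,\pi_k)+\frac{\mu_\theta(x,\hat\theta_k)(\ln h)'(\hat\theta_k)}{J_k}+O(k^{-2}).\tag{22}$$

In this model $H=f\mu_\theta^2/\mu_x$, evaluated at $x(\theta)$. Also $\gamma_0=0$ and $\gamma_1=H\psi_{\theta\theta}/(2I^2)$. By (6),

$$\mu_\theta\,(\ln h)'/I=\gamma_1\quad\text{at }x=x(\theta).\tag{23}$$

Both (22) and the horizon-free index equal $\mu(x,\hat\theta_k)+O(1/k)$. Their signs can therefore differ only when $|x-x(\hat\theta_k)|\le C/k$. For such $x$, (23) shows that the two differ by $O(k^{-2}+y_k/k)$.

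By Proposition 1(i) and Lemma T3.1, the expected number of patients on whom these two rules differ, on $\{\theta\in\Theta'\}$, is bounded. The comparison of the horizon-free and Bayes rules in Section 5.3 now gives the first assertion.

Finally, $x'(\theta)=-\mu_\theta/\mu_x$ and $I(\theta)=\int_{x>x(\theta)}\psi_{\theta\theta}\,dF$. If $\psi_{\theta\theta}$ is free of $\theta$, the right side of (6) is $I'/(2I)$. If it is free of $x$, the right side is $\frac12\{\ln(1-F(x(\theta)))\}'$. □

## APPENDIX

**Proof of Proposition 1.** Fix $(x_0,\theta_0)$ with $\theta_0$ regular, and let $a_0,\dots,a_m$ be the best treatments there. Near this point, and for small $u$, all other treatments trail by a fixed amount. If $m=0$, the maximizer is locally constant.

If $m\ge1$, put $y_0=0$ and $y_i=(\mu+u)_{a_i}-(\mu+u)_{a_0}$. Complete $y_1,\dots,y_m$ with $d'-m$ suitable coordinates of $x$. On a small ball about $x_0$, the resulting map is $C^1$-close to a fixed invertible affine map. It is therefore a smooth change of variables, uniformly in the parameters.

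Take a finite cover by such neighborhoods and a smooth partition of unity in $(x,\theta)$. In each chart, the corresponding piece of $F$ has a smooth compactly supported density. The set where $a_i$ is best is the fixed polyhedron $\{y_i\ge y_j,\ 0\le j\le m\}$.

For small $\epsilon$, the set in (i) lies in finitely many slabs $|y_i-y_j|\le\epsilon$. This proves (i). Differentiation under the integral over the fixed polyhedron proves (ii).

For (iii), the points at which three of the $y_i$ are within $O(\epsilon)$ of one another have measure $O(\epsilon^2)$. Apart from these, the switch from $a$ to $b$ occurs on the layer $0<y_a-y_b<\epsilon(v_b-v_a)$ adjoining the common face of the two polyhedra.

Replacing $\varphi$, $v$ and the density by their values on that face costs $O(\epsilon^2)$, and leaves $\epsilon$ times an integral over the face. Setting $u=0$ changes this integral by $O(\|u\|_{C^2})$. For $u=0$, the coarea formula identifies it with the stated integral. □

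**Proof of Proposition 2.** For a unit vector $v$, the function $L(\hat\theta+zv)-\lambda z^2/2$ is nondecreasing in $z\ge0$ as long as the ray stays in $\Theta$. This follows from the first-order condition at $\hat\theta$, even when $\hat\theta$ is a boundary point.

Consider the law proportional to $e^{-kL}1_\Theta$, and condition on the direction of $\theta-\hat\theta$. The density of $|\theta-\hat\theta|$ is then $z^{d-1}e^{-\lambda kz^2/2}$ times a nonincreasing function. So this distance is stochastically smaller than the norm of a centered normal vector with independent coordinates of variance $1/(\lambda k)$. Including $\xi$ multiplies probabilities by at most $\max\xi/\min\xi$. This proves the first assertion.

For the second, $\nabla L(\hat\theta)=0$ and $\|\nabla^2L\|\le K_2$. Integrating over a ball of radius $k^{-1/2}$ gives $\int e^{-k\{L-L(\hat\theta)\}}d\theta\ge\kappa k^{-d/2}$. Strong convexity bounds the numerator of the density. □

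**Proof of Proposition 4.** (a) By Proposition 2, we may ignore $|\theta-\hat\theta|>k^{-2/5}$. On the remaining ball, put $\theta=\hat\theta+k^{-1/2}z$. Then

$$k\{L(\theta)-L(\hat\theta)\}=\tfrac12z^{\mathsf T}s_2z+O(k^{-1/2}|z|^3),$$

and the remainder is bounded because $|z|\le k^{1/10}$. Taylor's theorem gives

$$\varphi\xi\,e^{-k\{L-L(\hat\theta)\}}=e^{-z^{\mathsf T}s_2z/2}\Big\{\sum_{i<2M}k^{-i/2}P_i(z)+O\big(k^{-M}(1+|z|)^{6M}\big)\Big\}.$$

The polynomial $P_i$ has the parity of $i$. Its coefficients are polynomials in $s_3,s_4,\dots$ and in the derivatives of $\varphi$ and $\xi$ at $\hat\theta$.

Integrate, extending the Gaussian integrals to $\mathbb R^d$ with negligible error. The odd terms vanish. Divide by the same expansion for $\varphi=1$. The result is an expansion in powers of $1/k$, with smooth coefficients and remainder $O(k^{-M})$.

The coefficient of $1/k$ is a second-order differential operator applied to $\varphi$. It annihilates constants, and its principal part is $\frac12\operatorname{tr}(s_2^{-1}\nabla^2)$. This proves (a).

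(b) Put $U=t_a(x,Y)-\nabla\psi_a(x,\hat\theta)$. Given $\theta$, the moments of $t_a$ are polynomials in the derivatives of $\psi_a$. By (a), every predictive moment of $U$ is $\mathscr O_0$, and $EU=\mathscr O_1$. In particular, the event $|U|>k^{1/2}$ contributes less than any power of $1/k$ to the expectations below.

Off this event, strong convexity gives $|\hat\theta^*-\hat\theta|\le|U|/(\lambda k)=O(k^{-1/2})$. So $\hat\theta^*$ lies in the interior of $\Theta$, $\chi(s^*)=1$, and

$$\nabla L(\hat\theta^*)+k^{-1}\{\nabla\psi_a(x,\hat\theta^*)-t_a\}=0,\qquad s_l^*=\frac{k\nabla^lL(\hat\theta^*)+\nabla^l\psi_a(x,\hat\theta^*)}{k+1}.$$

Expand the first equation about $\hat\theta$. Solve it by successive substitution, starting from $\hat\theta^*-\hat\theta=k^{-1}s_2^{-1}U$. Each substitution gains a factor $(1+|U|)/k$. Inserting the result in the second equation gives, for any fixed finite set of coordinates,

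$$s^*-s=\sum_{1\le i<M}k^{-i}\Pi_i(U)+O\big(k^{-M}(1+|U|)^M\big).$$

The $\Pi_i$ are polynomials with coefficients smooth in $(x,s)$. Moreover,

$$\Pi_1(U)=\big(0,\{\nabla^l\psi_a(x,\hat\theta)-s_l\}_{l\ge2}\big)+\text{a term linear in }U.$$

Now expand $V_{k+1}(s^*)$ about $s$ and take expectations. Since $EU=\mathscr O_1$, the linear term in $U$ contributes $\mathscr O_{m+2}$. So does every term that carries $k^{-2}$ or a higher power, and so does the replacement of $1/k$ by $1/(k+1)$. This proves (b).

(c) There is nothing to prove if $\chi(s)=\chi(s^*)=0$. Otherwise one of $L,L^*$, say $L'$, has Hessian $\succeq\lambda/4$ at its minimizer $\theta'$. The bound on third derivatives gives Hessian $\succeq\lambda/8$ within a fixed distance of $\theta'$. Convexity, the first-order condition and the boundedness of $\Theta$ then yield

$$\nabla L'(\theta)\cdot(\theta-\theta')\ge\kappa|\theta-\theta'|^2\quad\text{on }\Theta.$$

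The gradients of $kL$ and $(k+1)L^*$ differ by $O(1+|t_a|)$. Combining the display with the first-order condition at the other minimizer gives $|\hat\theta^*-\hat\theta|\le C(1+|t_a|)/k$.

The same bound follows for each coordinate of $s^*-s$. Since $\chi V_{k+1}$ is uniformly Lipschitz and $E|t_a|\le C$, this proves (c). □
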